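# Global Template Embedding with Stability: Exact Reduced-Order Walking for Highly Redundant Robots

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that a reduced-order locomotion model chosen in advance can be an exact subsystem of a robot with massive limbs, over an entire compact workspace. We consider robots with point feet and actuated joints. Contacts are impact-free, and joint speeds and torques are not bounded in advance. Under a curvature condition, any nonsingular inverse kinematics map can be deformed by an arbitrarily small amount into one virtual holonomic constraint on which the robot reproduces every center-of-mass motion, foot path and ground force of the model. The condition holds for every robot with solid links and enough ball joints, whatever its masses; 29 suffice for the point-mass biped. For a model with $k$ posture coordinates, it also holds once $k$ suitably proportioned and sufficiently light four-joint arms are attached. For point-mass gaits that tolerate small forces and whose leg directions vary, the constraint can be made locally exponentially attractive under gait switching. A strict dwell-time certificate for the model then holds for the full-order robot, with the same dwell time and trapping sets.

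## I. Introduction

Motion planning for legged robots is usually layered. The upper layer reasons about a small model, or *template* [2], such as the Linear Inverted Pendulum (LIP) [3] or the Spring Loaded Inverted Pendulum (SLIP). The lower layer moves the joints so that the robot imitates it. The template makes planning fast, but it is typically a point mass on massless legs, and the robot is not. A stability proof for the template therefore says nothing, by itself, about the robot. We ask whether the lower layer can close this gap exactly.

### A. Central themes and relation to prior work

Narkhede, Motahar, Veer and Poulakakis [1] compose walking gaits under a dwell-time guarantee. They note that a formal link between a preselected template and the full dynamics is largely an open problem, and they plan instead on whichever zero dynamics their controller produces. Their stride maps must then be integrated numerically and fitted, and their guarantee covers only the reduced system.

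This paper supplies the link for robots with enough joints, assuming impact-free contacts, no torque limits and a nonsingular nominal posture. There are three contributions.

First, under an algebraic condition on the curvature of the angular momentum, we construct one posture map that realizes *all* motions of a given template on a compact workspace (Theorem 1). The map does not depend on the gait, the footholds or the terrain, so a planner may change its decision at any instant.

Second, we verify the condition for actual multibody systems. It holds at every nonsingular posture of every robot with enough ball joints (Proposition 2). It can also be met with four added joints per template coordinate (Proposition 3).

Third, for robust point-mass gaits with varying leg directions, we transfer a strict dwell-time certificate of the kind used in [1] to a neighborhood of the constraint in the full state space (Theorem 2).

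These are existence results. The posture maps oscillate rapidly, and the robots are more redundant than the biped of [1].

### B. Related work

*1) Templates and anchors:* Poulakakis and Grizzle [4] embed the SLIP as the Hybrid Zero Dynamics (HZD) [5] of a planar hopper with a massless leg. A recent exact reduction for a trunk on a spring leg appears in [6]. For robots with massive limbs, Kurtz, Wensing and Lin [7] obtain an approximate simulation relation. Esteban, Cohen, Ghansah and Ames [8] obtain input-to-state stability with respect to the discrepancy between the template and the HZD. In our setting that discrepancy is zero.

*2) Angular momentum and posture:* Angular momentum is not the derivative of a posture variable [9], so holding it at zero generally makes the posture drift. Chen et al. [10] fit an approximately integrable whole-body orientation. The transverse functions of Morin and Samson [11] bound nonholonomic drift at the cost of additional oscillator states. The zero dynamics obtained here have no additional states.

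*3) Horizontal maps:* Our construction adapts ideas from the embedding theory of Nash [12] and from Gromov's theory of horizontal immersions [13]; see also Bhowmick and Datta [14]. Condition (F2) below is a form of Gromov's regularity, and Lemma 1 adapts Günther's method [15]. The immersions in [14] may be perturbed in any direction, whereas here the feet must stay where the template puts them. We give a direct proof for this case, and show that rigid-body systems have the curvature it needs.

*Notation:* The pullback of a one-form $A$ by a map $s$ is $s^*A$, so that $(s^*A)(\dot w)=A(ds\,\dot w)$. We write $\mathbb T^l$ for the $l$-torus. Configuration manifolds are regarded as submanifolds of some $\mathbb R^N$. The constant $C$ may change from line to line.

## II. Overview: Planning with Embedded Templates

### A. Problem formulation

A *robot* is a floating tree of rigid links connected by revolute or ball joints, all of them actuated. Every link is *solid*, meaning that its mass is not concentrated in a plane. Let $c$ be the center of mass (COM) and $\mathcal Q$ the configuration space modulo translations. If $x$ is the position of a material point relative to $c$, the angular momentum about $c$ is $L=A(\dot q)$, where
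$$A=\int x\times dx\;d\mathrm m$$
is an $\mathbb R^3$-valued one-form on $\mathcal Q$.

The robot has $n_{\rm f}$ point feet, located at $c+r_i(q)$. The *output map* $r$ consists of the $r_i$ and of $n_{\rm o}\ge0$ further posture outputs, such as torso angles. With ground forces $F_i$ and total mass $\mathrm m$,
$$\mathrm m\ddot c=\mathrm m\mathbf g+\sum_iF_i,\qquad \frac{d}{dt}A(\dot q)=\sum_i r_i\times F_i. \tag{1}$$
Motions are $C^1$ and piecewise $C^2$, so feet land with zero velocity. Contacts are *admissible* if no foot penetrates the ground and each loaded foot is at rest on it, with its force in the friction cone.

A *template* consists of a compact set $W\subset\mathbb R^k$, a smooth embedding $\bar r$ of a neighborhood of $W$ into the output space, and a smooth $\mathbb R^3$-valued one-form $\beta$ on that neighborhood. Its motions satisfy $w(t)\in W$ and
$$\mathrm m\ddot c=\mathrm m\mathbf g+\sum_iF_i,\qquad \frac{d}{dt}\beta(\dot w)=\sum_i\bar r_i\times F_i. \tag{2}$$

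The *point-mass template* has $w=(r_1,\dots,r_{n_{\rm f}})$ and $\beta=0$. The LIP and the SLIP arise from it by particular choices of leg force. A rigid body on massless legs is obtained by including the torso angles in $w$ and letting $\beta$ be the body's angular momentum.

**Definition 1.** An *exact embedding* of a template is a $C^2$ map $s$ from a neighborhood of $W$ to $\mathcal Q$ with
$$r\circ s=\bar r,\qquad s^*A=\beta. \tag{3}$$

### B. Challenges and contributions

*1) A global differential equation:* The first equation in (3) is inverse kinematics. The second consists of $3k$ partial differential equations, and a solution near one posture does not allow the robot to take a step. Section IV solves them on all of $W$, as close as desired to a given nominal posture. Strict joint limits and clearances of that posture are thus preserved.

*2) Mechanical structure:* The form $A$ cannot be assumed generic, because it is determined by finitely many masses and lengths. Section III finds the structure that replaces genericity.

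*3) Stability under switching:* A force at one point foot has no moment about the leg, so the constraint cannot be stabilized by input-output linearization alone. Section V uses the changing direction of the legs.

## III. Multibody Models: Main Properties

Proofs for this section are in Appendix A.

### A. Dynamics: Lifting template motions

**Proposition 1.** *Let $s$ be an exact embedding and $(c,w,F_i)$ a template motion. Then suitable joint torques produce the robot motion $(c,s(w))$, with the same foot paths and ground forces. Conversely, if a $C^2$ map $s$ with $r\circ s=\bar r$ lifts all flight motions of the point-mass template in this way, then $s^*A=0$ on the interior of $W$.*

### B. Curvature: Figure-eight frames

A posture $q$ is *nonsingular* if $(dr,A)$ is surjective on $T_q\mathcal Q$. Equivalently, the generalized Jacobian of the free-floating robot [16] has full rank. A *nominal posture* is a smooth map $s_0$ from a neighborhood of $W$ to the nonsingular postures, with $r\circ s_0=\bar r$.

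The velocities that change no output and carry no angular momentum form the space
$$\mathcal V_q=\ker dr\cap\ker A .$$
Let $U,U'$ be the velocity fields, relative to the COM, of two tangent vectors. The *curvature* $\Theta=dA$ is
$$\Theta(U,U')=2\int U\times U'\,d\mathrm m. \tag{4}$$
For a unit vector $\nu\in\mathbb R^3$, we write $\Theta_\nu=\nu\cdot\Theta$.

**Definition 2.** A *figure-eight frame* along $s_0$ consists of smooth maps
$$X_l(w,\theta_1,\dots,\theta_{l-1}),\quad Y_l(w,\theta_1,\dots,\theta_{l-1})\ \in\ \mathcal V_{s_0(w)},\qquad l=1,\dots,k,$$
defined for $w$ near $W$ and all angles, such that the vectors $\xi_l=X_l\cos\theta_l+2Y_l\cos2\theta_l$ satisfy the following on $W\times\mathbb T^k$:

- **(F1)** $\Theta(X_l,\xi_i)=\Theta(Y_l,\xi_i)=0$ for $i<l$;
- **(F2)** the map $X\mapsto(\Theta(X,\xi_1),\dots,\Theta(X,\xi_k))$ takes $\mathcal V_{s_0(w)}$ onto $\mathbb R^{3k}$.

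Here $\xi_l$ is the velocity of the figure eight $X_l\sin\theta_l+Y_l\sin2\theta_l$. This curve never stops, and it encloses zero signed area. Condition (F1) says that the $k$ curves do not interfere. Condition (F2) says that deforming them generates any small angular momentum in any template direction.

**Proposition 2.** *A nominal posture carries a figure-eight frame if $\Theta_\nu$ has rank at least $8k-3$ on $\mathcal V_{s_0(w)}$ for all $w\in W$ and all $\nu$. For a robot with $n_{\rm b}$ ball joints, this rank is at least $2n_{\rm b}-4n_{\rm f}-2n_{\rm o}-4$ at every posture.*

The rank bound rests on a positivity property. Viewed along $\nu$, the tilts of the ball joints form a complex vector space, on which $\Theta_\nu$ is the imaginary part of a Hermitian inner product. No choice of masses can make it degenerate.

**Proposition 3.** *There is an arm, with a ball-jointed shoulder and a revolute elbow, that has the following property. Attach $k$ copies of it to any robot that has a nominal posture, and scale their masses by a sufficiently small positive factor. Then the enlarged robot has a nominal posture that carries a figure-eight frame.*

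A frame requires $\dim\mathcal V\ge4k$, since the $\xi_l$ are independent and lie in the kernel of the map in (F2). Proposition 3 attains this dimension when the original robot has $\mathcal V=0$. We do not claim that $4k$ is necessary for (3).

## IV. Global Embedding of Templates

We can now state the main result, which is proved in Appendix B.

**Theorem 1.** *Suppose that a nominal posture $s_0$ for a template carries a figure-eight frame. Then, for every integer $m\ge3$ and every $\delta>0$, there is an exact embedding $s$ of class $C^m$ with $|s-s_0|\le\delta$ on $W$.*

*Moreover, $s=S(\cdot,0)$ for a $C^m$ map $S(w,e)$, defined for $w$ near $W$ and small $e\in\mathbb R^3$, such that*
$$r\circ S=\bar r(w),\qquad S^*A=\beta+M(w,e)\,de,\qquad \|M-I\|\le\tfrac14. \tag{5}$$

By (5), each $S(\cdot,e)$ is itself an exact embedding. The variable $e$ is an exactly integrable orientation error, and it will be used for stabilization.

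**Corollary 1.** *Let a robot have a nominal posture for a template with $k$ coordinates. The template embeds exactly in each of the following cases:*

1. *the robot has at least $4k+2n_{\rm f}+n_{\rm o}+1$ ball joints, with arbitrary masses and geometry;*
2. *$k$ sufficiently light arms as in Proposition 3 are attached to the robot.*

This follows at once from Theorem 1 and Propositions 2 and 3. For the point-mass biped, $k=6$, so either 29 ball joints or 24 added joint axes suffice. In the second case, a biped with three joints per leg ends up with 30 joints.

Exactness has two unavoidable costs, both proved in Appendix A.

**Proposition 4.**

1. *If $W$ contains all yaw rotations of one of its points, no exact embedding of the point-mass template commutes with yaw rotations.*
2. *Suppose that $d(s_0^*A-\beta)\neq0$ at an interior point of $W$. There is $a>0$ such that, for small $\delta$, every exact embedding within $\delta$ of $s_0$ satisfies $\sup_W\|ds\|\ge a/\delta$.*

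Part 1 shows that the symmetry-preserving constraints used in [1] cannot realize the point mass in the sense of Definition 1. Our constraint breaks the symmetry of the posture. The motion of the COM and feet remains symmetric because it is that of the template, so the triangular stride map of [1] is retained.

## V. Practically Stable Gait Composition at Full Order

### A. Preliminaries and definitions

Consider the point-mass template on flat ground, with a finite library of gaits indexed by $p$. During a stride, a gait commands stance forces $F_i^0$ parallel to the legs, together with the accelerations of the swing feet. It may use the template state, a clock and values sampled earlier in the stride. It is locally Lipschitz between contact events and invariant under planar rigid motions.

As in [1], a stride updates the template state $z$ by a map $P_p$ and moves the pose by a displacement $H_p(z)$. A switching signal $\sigma$ has *dwell time* $N_{\rm d}$ if it holds each gait for at least $N_{\rm d}$ strides.

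We use the following certificate, which is supplied by the hypotheses of [1, Theorem 1(i)].

**(L)** There are continuous functions $V_p\ge0$ on an open set of template states, and numbers $0<\kappa\le\omega$, $0<\lambda<1$ and $\mu\ge1$, with these properties. Each set $\{V_p\le\omega\}$ is compact, and $V_p\circ P_p\le\lambda V_p$ on it. For all $p$ and $p'$, we have $V_{p'}\le\omega$ where $V_p\le\kappa$, and $V_{p'}\le\mu V_p$ where $\kappa<V_p\le\omega$.

Put $\Omega_0=\bigcap_p\{V_p\le\omega\}$ and $\Omega=\bigcup_p\{V_p\le\omega\}$. The cited theorem states that template trajectories starting in $\Omega_0$ remain in $\Omega$ when $\mu\lambda^{N_{\rm d}}\le1$.

We also need the gaits to tolerate small forces. Add to each $F_i^0$ a force $d_i(t)$ with $|d_i|\le d_0|F_i^0|$, acting only in the first equation of (2). We assume that, for some $d_0>0$, the following hold uniformly over gaits, poses, initial states in $\Omega$ and such forces.

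- **(G1)** The stride is completed in a time between two positive constants. Contacts are impact-free and admissible, $w$ stays in $W$, and velocities and forces are bounded.
- **(G2)** The matrix $\Pi=\sum_i|F_i^0|\,(|r_i|^2I-r_ir_i^{\mathsf T})$ satisfies $\int\Pi\,dt\ge a_0I$ over the stride, with $a_0>0$.
- **(G3)** The final state and the displacement differ from $P_p(z)$ and $H_p(z)$ by at most $C\sup|d_i|$.

Condition (G2) asks that the loaded legs do not keep one fixed direction. All of these assumptions concern the template only.

### B. Stable switching on the full-order robot

A robot state determines a template state through its COM and feet. With $w=r(q)$, its deviation from the constraint is
$$E=|q-s(w)|+|\dot q-ds\,\dot w|.$$

**Theorem 2.** *Suppose that a nominal posture for the point-mass template carries a figure-eight frame, and let $s$ be given by Theorem 1 with $m=6$. Assume (L), (G1)–(G3) and $\mu\lambda^{N_{\rm d}}<1$. Then there are torque feedback laws $\Gamma_p$ and constants $E_0,C,a>0$ such that, for every $\sigma$ with dwell time $N_{\rm d}$ and every robot state with $z_0\in\Omega_0$ and $E(0)\le E_0$:*

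1. *the motion exists for all time, its contacts are admissible, and $z_n\in\Omega$ for all strides $n$;*
2. *$E(t)\le CE(0)e^{-at}$;*
3. *$z_{n+1}$ and the $n$-th displacement differ from $P_{\sigma(n)}(z_n)$ and $H_{\sigma(n)}(z_n)$ by at most $CE(0)e^{-an}$.*

The proof is in Appendix C. The manifold $\{E=0\}$ is common to all gaits and is invariant across contact events. The planning actions on it are exactly those of the template.

### C. Example: The linear inverted pendulum

Let a stride consist of two steps of duration $T$. The stance force acts along the leg, and its vertical component regulates the COM height to $h_0$. At that height the horizontal motion is the LIP, with rate $\vartheta=\sqrt{|\mathbf g|/h_0}$.

At lift-off, give the swing foot a polynomial path with zero velocity at both ends. Let it land at the predicted value of $c+\dot c/\vartheta$, projected to the ground, minus an offset that depends on the gait. Since the path is fixed at lift-off, the landing is impact-free whatever the $d_i$ are.

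Consider periodic gaits whose leg directions vary, whose forces lie strictly inside the friction cones, and whose foot positions lie in the interior of $W$. Near such gaits, (G1) and (G2) follow by continuity and (G3) by Gronwall's inequality. At constant height the step map is affine, with eigenvalues $0$ and $e^{-\vartheta T}$ in world-aligned coordinates. Under the hypotheses of Theorem 2, these closed-form maps are the robot's exact step maps on $\{E=0\}$, and no numerical fitting is needed.

## VI. Conclusion

With impact-free contacts and no torque limits, a sufficiently redundant robot contains any template for which it has a nonsingular nominal posture. The embedding holds on the whole prescribed workspace and for all template motions at once. For point-mass gaits satisfying (G1)–(G3), a strict dwell-time certificate passes to the full-order robot near the constraint.

We have not determined the least number of joints for a global embedding, and we have not treated impacts or model error. The construction uses nested frequencies and makes no attempt to limit joint speeds. Finding exact embeddings within given actuator limits remains open.

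## Appendix A: Proofs of Propositions 1–4

### A. Proof of Proposition 1

Along $q=s(w)$, the identities (3) turn (2) into (1). Consider the generalized force that must be added to gravity and the $F_i$ to produce this motion. By (1), it does no work on rigid displacements of the whole robot. It is therefore a set of joint torques.

For the converse, every smooth curve $w(t)$ in $W$ is a flight motion of the point mass. The robot conserves $L$ in flight, so $(s^*A)(\dot w)=0$ along every curve that starts at rest. Such curves attain every velocity at every interior point. ∎

### B. Proof of Proposition 2

Restricting a skew form to a subspace of codimension $j$ lowers its rank by at most $2j$. We use this fact twice.

*Construction of the frame.* Suppose that $\xi_1,\dots,\xi_{l-1}$ satisfy (F1) and the corresponding part of (F2). Their annihilator
$$\mathcal V'=\{X\in\mathcal V:\Theta(X,\xi_i)=0\text{ for } i<l\}$$
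is a smooth bundle of codimension $3(l-1)$ over a neighborhood of $W\times\mathbb T^{l-1}$. On it, each $\Theta_\nu$ has rank at least $8k-3-6(l-1)\ge2k+3$.

Let $X_l,Y_l$ be the orthogonal projections onto $\mathcal V'$ of constant vectors $X,Y\in\mathbb R^N$. Then (F1) holds. To extend (F2), we need $\Theta_\nu(\cdot,\xi_l)\neq0$ on $\mathcal V'$ for every $(w,\theta_1,\dots,\theta_l,\nu)$.

These parameters range over a manifold of dimension at most $2k+2$. Since $\cos\theta_l$ and $\cos2\theta_l$ never vanish together, failure at a given parameter imposes at least $2k+3$ independent linear conditions on $(X,Y)$. Locally, choose $2k+3$ of these conditions that stay independent. Their solutions form a manifold of dimension less than $2N$, whose projection to $\mathbb R^{2N}$ has measure zero. Hence almost every $(X,Y)$ works.

*The rank bound.* Fix $q$ and $\nu$. Identify $\nu^\perp$ with $\mathbb C$, with multiplication by $i$ given by $\nu\times$.

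Rotate the part of the robot distal to ball joint $j$ about its center $o_j$, with angular velocity $\tau_j\in\nu^\perp$. Let $j=0$ denote a rotation of the whole robot. On the moving part, the component of the velocity in $\nu^\perp$ is
$$-i\,\big(\nu\cdot(x-o_j)\big)\,\tau_j .$$
Summing over $j$ and subtracting the mass average gives a *complex-linear* map
$$\mathcal T:\mathbb C^{n_{\rm b}+1}\to L^2(d\mathrm m;\mathbb C).$$

On each link, $\mathcal T\tau$ is an affine function of $\nu\cdot x$. Its slope is $-i$ times the sum of the $\tau_j$ that move the link. Since the links are solid, $\mathcal T\tau=0$ forces all these sums to vanish. Working outward from the base gives $\tau=0$.

By (4),
$$\Theta_\nu(\tau,\tau')=2\operatorname{Im}\int\overline{\mathcal T\tau}\;\mathcal T\tau'\,d\mathrm m .$$
So $\Theta_\nu$ is nondegenerate on every complex subspace.

The vanishing of the $\nu^\perp$-components of the $dr_i$ is a set of $n_{\rm f}$ complex-linear conditions. It leaves a subspace on which the rank is at least $2(n_{\rm b}+1-n_{\rm f})$. Membership in $\mathcal V_q$ requires $n_{\rm f}+n_{\rm o}+3$ further real conditions, and the stated bound follows. ∎

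### C. Proof of Proposition 3

*One arm.* Put the shoulder at the origin and the elbow at $\ell e_1$, with $\ell>0$ and elbow axis $e_3$. Write the points of the forearm as $x=\ell e_1+u$. Choose a forearm that is symmetric under $u_1\mapsto-u_1$ and under $u_3\mapsto-u_3$, with $\int u_2\,d\mathrm m>0$. The elbow is thus bent at a right angle.

Hold the carrying link fixed. A shoulder rate $\tau\in\mathbb R^3$ and an elbow rate $\tau_4$ give the velocity $\tau\times x$, plus $\tau_4U$ on the forearm, where $U=e_3\times u$. The integral in (4), taken over the arm, gives
$$\tfrac12\Theta^{\rm arm}_\nu=(J\nu)\cdot(\tau\times\tau')+(G^{\mathsf T}\nu)\cdot(\tau_4'\tau-\tau_4\tau').$$
Here $J=\int_{\rm arm}xx^{\mathsf T}d\mathrm m$ and, with integrals over the forearm,
$$G=\int\big(xU^{\mathsf T}-(x\cdot U)I\big)d\mathrm m=\begin{bmatrix}0&\int u_1^2&0\\-\int u_2^2&\ell\int u_2&0\\0&0&\ell\int u_2\end{bmatrix}.$$
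The Pfaffian of $\frac12\Theta^{\rm arm}_\nu$ is $\nu^{\mathsf T}GJ\nu$.

All eigenvalues of $G$ have positive real part. By Lyapunov's theorem, $GJ_0+J_0G^{\mathsf T}=I$ for some positive definite $J_0$. Every positive definite matrix is the second moment of a solid, so we can choose the upper arm to make $J$ a large multiple of $J_0$.

Then $\Theta^{\rm arm}_\nu$ is nondegenerate for every $\nu$. Equivalently, $\Theta^{\rm arm}(\cdot,\xi)$ maps $\mathbb R^4$ onto $\mathbb R^3$ for every $\xi\ne0$.

*Several arms.* Scale the arm masses by $\epsilon$, and hold the arms in the above posture. This changes $(r,A)$ by $O(\epsilon)$. By the implicit function theorem, an $O(\epsilon)$ correction of $s_0$ is a nominal posture for the enlarged robot.

Arm joint rates $\tau\in\mathbb R^{4k}$ contribute $O(\epsilon)|\tau|$ to $(dr,A)$. By nonsingularity, a velocity of the original robot of the same size cancels this contribution. We obtain a smooth subbundle of $\mathcal V$, identified with $\mathbb R^{4k}$, on which (4) gives
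$$\epsilon^{-1}\Theta=\Theta^{\rm arm}\oplus\dots\oplus\Theta^{\rm arm}+O(\epsilon).$$
Each summand is rotated with the link that carries the arm.

For the direct sum, any two independent vectors $X_l,Y_l$ in the $l$-th summand form a frame. For $\epsilon>0$, project $X_l,Y_l$ successively onto the annihilator of the vectors $\xi_1,\dots,\xi_{l-1}$ already constructed. This enforces (F1). The projections converge uniformly to the original vectors as $\epsilon\to0$, so (F2) persists. ∎

### D. Proof of Proposition 4

If $s$ commutes with yaw rotations, it maps a uniform yaw rotation of the template to a rigid rotation of the robot. The inertia tensor is positive definite, so this rotation has nonzero angular momentum. This contradicts $s^*A=0$ and proves Part 1.

For Part 2, choose a loop in $W$ along which $s_0^*A-\beta$ has nonzero integral. Join its images under $s_0$ and $s$ by short geodesics. The resulting cylinder has area at most $C\delta(1+\sup\|ds\|)$. Since $s^*A=\beta$, Stokes' theorem bounds this area below by a positive constant. ∎

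## Appendix B: Proof of Theorem 1

We solve the equations $A(\partial_ls)=\beta(\partial_l)$ one direction at a time. Each step adds a fast figure eight, rescales, and removes the remaining error by a contraction.

### A. A perturbation lemma

Fix $m\ge3$. Let $\mathcal B=C^{m,1/2}(\mathbb R^k)$ be the Hölder space of functions with bounded derivatives up to order $m$. We use the Schauder theorem that $D=1-\Delta$ is an isomorphism from $\mathcal B$ onto $C^{m-2,1/2}(\mathbb R^k)$ [17].

Consider the equations
$$a(y,u)\,\partial_iu+b_i(y,u)=0,\qquad i=1,\dots,l, \tag{6}$$
with values in $\mathbb R^3$. The unknown $u(y)$ is vector-valued, and the coefficients are defined for $y\in\mathbb R^k$ and $|u|\le1$. Put
$$a^0=a(\cdot,0),\qquad c_i=\partial_ub_i(\cdot,0)-\partial_ia^0,$$
and let $\Lambda$ be the matrix with block rows $a^0,c_1,\dots,c_l$.

**Lemma 1.** *Let $\chi$ be a cutoff function. Suppose that $a$, $b_i$, $\chi$ and their derivatives up to order $2m+6$ are bounded by $K_0$, and that $\Lambda\Lambda^{\mathsf T}\ge I/K_0$ on the support of $\chi$. There are $\eta_0,C>0$, depending only on $K_0$, $m$ and the dimensions, with the following property.*

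*If $\|b_i(\cdot,0)\|_{\mathcal B}\le\eta\le\eta_0$ for all $i$, there is a $C^m$ map $e\mapsto u(\cdot,e)\in\mathcal B$, defined for $e\in\mathbb R^3$ with $|e|\le\eta_0$, such that $\|u\|_{\mathcal B}\le C(\eta+|e|)$. On the interior of $\{\chi=1\}$, it solves (6) and satisfies*
$$\|a(y,u)\,\partial_eu-I\|\le C(\eta+|e|).$$

*Proof.* For a matrix function $f$ and a vector function $u$,
$$D(f\,\partial_iu)=\partial_i(f\,Du)-(\partial_if)Du-2\sum_j\partial_jf\,\partial_j\partial_iu-(\Delta f)\partial_iu .$$
Applying $D^{-1}$ gives
$$f\,\partial_iu=\partial_iB_0(f,u)+B_i(f,u),$$
where $B_0(f,u)=D^{-1}(f\,Du)$ does not depend on $i$. Both $B_0$ and $B_i$ are bounded bilinear maps on $\mathcal B$, because their definitions apply $D^{-1}$ to expressions with at most two derivatives on each factor.

Take $f=a(\cdot,u)-a^0$ and $g_i=b_i(\cdot,u)-b_i(\cdot,0)-\partial_ub_i(\cdot,0)u$. The left side of (6) becomes
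$$\partial_i\big(a^0u+B_0\big)+c_iu+b_i(\cdot,0)+B_i+g_i .$$
It vanishes on the interior of $\{\chi=1\}$ if
$$u=\chi\,\Lambda^{\mathsf T}(\Lambda\Lambda^{\mathsf T})^{-1}\Big(e-B_0,\ \big(-b_i(\cdot,0)-B_i-g_i\big)_{i\le l}\Big).$$

As maps of $u$ on a small ball of $\mathcal B$, the terms $B_0,B_i,g_i$ are $C^m$ with uniform bounds. They vanish at $u=0$ together with their first derivatives. For small $\eta$ and $e$, the right side is therefore a contraction of a ball of radius $C(\eta+|e|)$, and its fixed point is $C^m$ in $e$. Differentiating the fixed-point equation gives $a^0\partial_eu=I+O(\|u\|_{\mathcal B})$ where $\chi=1$, which implies the last estimate. ∎

### B. The induction

We prove the following statement for $j=0,\dots,k$.

*Claim $j$.* For all $m$ and $\delta$, there are a $C^m$ map $s$ with $r\circ s=\bar r$ near $W$ and positive numbers $\varpi_i,t_i$ such that, for $i\le j$:

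- (a) $A(\partial_is)=\beta(\partial_i)$ near $W$;
- (b) $|s-s_0|\le\delta$ and $|t_i\partial_is-\xi_i(w,\varpi_1w_1,\dots,\varpi_iw_i)|\le\delta$ on $W$.

Claim 0 holds with $s=s_0$, and Claim $k$ gives an exact embedding. Suppose that Claim $j$ holds, and put $l=j+1$. Take $s$ from Claim $j$ with a much smaller $\delta$ and with $3m+30$ derivatives, which covers all losses below. From now on $s$ is fixed, and constants may depend on it.

*Step 1: The new directions.* By (b) and (F2), the map $X\mapsto(\Theta(X,\partial_is))_{i\le j}$ takes $\mathcal V_{s(w)}$ onto $\mathbb R^{3j}$. Let $\mathcal V_j(w)$ be its kernel.

Let $X(w),Y(w)$ be the orthogonal projections onto $\mathcal V_j(w)$ of $X_l,Y_l$, evaluated at $\theta_i=\varpi_iw_i$. By (F1) and (b), the projections change these vectors by an amount that tends to zero with the tolerance in (b). Define
$$\gamma(w,\theta)=X\sin\theta+Y\sin2\theta,\qquad \gamma'=\partial_\theta\gamma .$$
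By (F2) and compactness,
$$\Theta(\cdot,\gamma'):\mathcal V_j(w)\to\mathbb R^3\ \text{ is onto for every }\theta. \tag{7}$$
These properties hold on a compact neighborhood of $W$, to which we restrict $w$.

*Step 2: Rescaling.* Let $\pi_1(w)$ and $\pi_2(w)$ be the orthogonal projections of $\mathbb R^N$ onto $\mathcal V_j(w)$ and $\ker dr_{s(w)}$. Using the exponential map of the level sets of $r$, define
$$\Phi(w,u_1,u_2)=\exp_{s(w)}(\pi_1u_1+\pi_2u_2).$$
Then $r\circ\Phi=\bar r(w)$. Write
$$\Phi^*A-\beta=A_1du_1+A_2du_2+\sum_iG_i\,dw_i .$$

At $u=0$ we have $A_1=0$, and $G_i=0$ for $i\le j$. Taking the exterior derivative gives, at $u=0$ and for $i\le j$,
$$\partial_{u_1}G_i=\Theta(\pi_1\cdot,\partial_is)=0 .$$

Now replace $(u_1,u_2)$ by $(\varepsilon u_1,\varepsilon^2u_2)$. Put $w_l=\varepsilon^3y_l$, and $w_i=y_i$ for $i\ne l$. Divide the form by $\varepsilon^2$. By Taylor's theorem, its components along $du_1,du_2,dy_1,\dots,dy_l$ differ by $O(\varepsilon)$ from those of
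$$K(u_1,du_1)+Z\,du_2+\sum_{i\le j}\big(Q_i(u_1)+R_iu_2\big)dy_i. \tag{8}$$
The estimate holds for bounded $u$, with all the derivatives required in Lemma 1. The $dy_l$ component is absent from (8) because it equals $\varepsilon G_l$.

In (8), $K$ is bilinear, $Q_i$ is quadratic, and all coefficients depend on $w$. They satisfy
$$Z=A\pi_2,\qquad C_i:=R_i-\partial_iZ=\Theta(\pi_2\cdot,\partial_is),$$
$$K(u_1,u_1')-K(u_1',u_1)=\Theta(\pi_1u_1,\pi_1u_1').$$
By nonsingularity and Step 1, the map $(Z,C_1,\dots,C_j)$ is onto $\mathbb R^{3(j+1)}$.

*Step 3: An approximate solution.* The function $K(\gamma,\gamma')$ has mean zero in $\theta$, since each of its terms is a product of a sine and a cosine. Thus
$$\zeta(w,\theta)=-\int_0^\theta K(\gamma,\gamma')\,d\theta$$
is periodic in $\theta$. Using the pseudoinverse of $(Z,C_1,\dots,C_j)$, define a periodic function $v(w,\theta)$ by
$$Zv=\zeta,\qquad C_iv=-\partial_i\zeta-K(\gamma,\partial_i\gamma)-Q_i(\gamma)\quad(i\le j).$$

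Substitute $(u_1,u_2)=(\gamma,v)$ and $\theta=y_l$ in (8). In direction $i\le j$, the result is
$$K(\gamma,\partial_i\gamma)+\partial_i(Zv)+C_iv+Q_i(\gamma)=0 .$$
In direction $l$, it is $K(\gamma,\gamma')+\partial_\theta\zeta+O(\varepsilon^3)=O(\varepsilon^3)$.

*Step 4: An exact solution.* Write $(u_1,u_2)=(\gamma,v)+\tilde u$. The vanishing of the rescaled form in directions $1,\dots,l$ is a system (6) for $\tilde u$, with $\|b_i(\cdot,0)\|_{\mathcal B}=O(\varepsilon)$.

We extend its coefficients to $\mathbb R^k$ by a cutoff in $w$. We then choose $\chi(w)$ equal to one near $W$ and supported where the coefficients are unchanged. All derivative bounds are uniform in $\varepsilon$, because $\partial_{y_l}=\partial_\theta+\varepsilon^3\partial_{w_l}$ on functions of $(w,\theta)$.

Up to $O(\varepsilon)$, the block rows of $\Lambda$ act on $(\tilde u_1,\tilde u_2)$ as
$$\begin{aligned}a^0&:\quad K(\gamma,\tilde u_1)+Z\tilde u_2,\\ c_i&:\quad(\text{terms linear in }\tilde u_1)+C_i\tilde u_2\qquad(i\le j),\\ c_l&:\quad\Theta(\pi_1\tilde u_1,\gamma').\end{aligned}$$
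This map is block triangular, and it is onto by (7) and Step 2. Since $(w,\theta)$ ranges over a compact set, it is onto uniformly.

For small $\varepsilon$, Lemma 1 gives solutions $\tilde u(\cdot,e)$, with $\|\tilde u(\cdot,0)\|_{\mathcal B}=O(\varepsilon)$. Set
$$S(w,e)=\Phi\big(w,\ \varepsilon(\gamma+\tilde u_1),\ \varepsilon^2(v+\tilde u_2)\big),\qquad s'=S(\cdot,0).$$
Each $S(\cdot,e)$ satisfies (a) for $i\le l$. Moreover,
$$s'=s+O(\varepsilon),\qquad \partial_is'=\partial_is+O(\varepsilon)\quad(i\le j),$$
$$\varepsilon^2\partial_ls'=\gamma'(w,\varepsilon^{-3}w_l)+O(\varepsilon).$$
So (b) holds with $\varpi_l=\varepsilon^{-3}$ and $t_l=\varepsilon^2$. This proves Claim $l$.

At the last stage, $l=k$, Lemma 1 also gives
$$A(\partial_eS)=\varepsilon^2\big(I+O(\varepsilon+|e|)\big).$$
Taking $\varepsilon^2e$ as the new parameter and shrinking its range yields (5). ∎

## Appendix C: Proof of Theorem 2

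### A. The feedback law

By (5), $S$ is an embedding for small $e$. A tubular neighborhood of its image, taken within the level sets of $r$, gives coordinates $(w,e,h)$, where $h$ lies in the normal bundle. Derivatives of $h$ are taken with respect to a metric connection.

On a sufficiently small neighborhood, and for bounded $\dot w$, (5) gives
$$\dot e=\mathsf NL+\phi,\qquad\|\mathsf N-I\|\le\tfrac12,\qquad|\phi|\le C(|h|+|\dot h|), \tag{9}$$
where $\mathsf N$ is the inverse of $A(\partial_e)$. In particular, $E$ is comparable to $|h|+|\dot h|+|e|+|L|$.

We may assign the stance forces, the swing-foot accelerations and $\ddot h$ freely. Indeed, the first equation of (1) determines $\ddot c$, and with it $\ddot w$. The second determines $\ddot e$, since $A(\partial_e)$ is invertible. The argument of Proposition 1 then supplies the torques. The foot Jacobian has full rank, so these torques produce exactly the assigned forces.

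Let $\Gamma_p$ assign the swing accelerations of gait $p$, together with
$$\ddot h=-2\dot h-h,\qquad F_i=F_i^0+d_i,\qquad d_i=|F_i^0|\,r_i\times\eta,\qquad\eta=L+\rho e,$$
where the gain $\rho>0$ is chosen below. The COM and feet then move exactly as the template does under the added forces $d_i$. Since $r_i\times F_i^0=0$,
$$\dot\eta=-\Pi\eta+\rho\dot e,\qquad\dot e=\mathsf N(\eta-\rho e)+\phi,\qquad|\phi(t)|\le CE(0)e^{-t/2}. \tag{10}$$

### B. The template state remains trapped

Choose $\lambda'\in(\lambda,1)$ with $\mu\lambda'^{N_{\rm d}}\le1$. By (G3) and uniform continuity, we can decrease $d_0$ so that every perturbed stride of gait $p$ starting in $\{V_p\le\omega\}$ satisfies
$$V_p(z^+)\le\lambda V_p(z)+(\lambda'-\lambda)\kappa\le\lambda'\max\{V_p(z),\kappa\}.$$

Thus $V_p\le\omega$ throughout a run of gait $p$ that starts in $\Omega_0$. At the next switch, $V_p\le\max\{\lambda'^{N_{\rm d}}\omega,\kappa\}$, and (L) places the state in $\Omega_0$ again. Hence $z_n\in\Omega$, and (G1)–(G3) apply, for as long as $|d_i|\le d_0|F_i^0|$.

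### C. The constraint is attractive

Work on the maximal time interval on which this force bound and (9) hold. First consider $\dot\eta=-\Pi\eta$, using the standard persistence-of-excitation argument [18].

Let $\mathcal I=\int\eta^{\mathsf T}\Pi\eta\,dt$ over a stride. Then $|\eta|^2$ decreases by $2\mathcal I$, and $\eta$ stays within $C\sqrt{\mathcal I}$ of its initial value $\eta_{\rm in}$. By (G2),
$$a_0|\eta_{\rm in}|^2\le\int\eta_{\rm in}^{\mathsf T}\Pi\,\eta_{\rm in}\,dt\le C\mathcal I .$$
Each stride therefore contracts by a fixed factor. The transition matrix from time $t'$ to time $t$ is bounded by $C_1e^{-a_1(t-t')}$, uniformly in $\sigma$.

Take $\rho\le\min\{1,a_1,a_1/(44C_1)\}$. On any bounded initial subinterval, put $\|f\|=\sup e^{\rho t/4}|f(t)|$. From (10),
$$\tfrac{d}{dt}|e|\le-\tfrac\rho2|e|+\tfrac32|\eta|+|\phi| .$$
Consequently,
$$\rho\|e\|\le6\|\eta\|+CE(0),\qquad\|\dot e\|\le11\|\eta\|+CE(0).$$
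Variation of constants in the equation for $\eta$ gives
$$\|\eta\|\le C_1|\eta(0)|+\frac{2C_1\rho}{a_1}\|\dot e\|\le\tfrac12\|\eta\|+CE(0).$$

Thus $E(t)\le CE(0)e^{-\rho t/4}$, and the same bound holds for $|d_i|/|F_i^0|$ on loaded feet. If $E_0$ is small, the force bound and the conditions for (9) hold with a strict margin, so the maximal interval is $[0,\infty)$. This proves Parts 1 and 2. Part 3 follows from (G3) and the lower bound on the stride duration, after decreasing $a$ if necessary. ∎
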